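# (Still) Efficient Reinforcement Learning via Posterior Sampling, without Learning the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for *posterior sampling for reinforcement learning* (PSRL) grow with the number of states, or with the complexity of a class of transition laws. They say little when states are rich observations whose distribution cannot be learned. We show that PSRL remains efficient in this regime. Suppose the dynamics have rank $d$, with unknown and unrestricted features, and the optimal policy and value function have entropy $\mathsf H$ under the prior. For every such prior, the expected regret over $K$ episodes of length $\tau$ with $A$ actions is
$$\tilde O\big(\tau^2 d\,(A(1+\mathsf H))^{1/4}K^{3/4}\big).$$
Neither the number of states nor the complexity of the model appears, and Bellman completeness is not assumed. The algorithm is unchanged: it uses no optimism, no forced exploration and no batching. A suitable prior makes the bound hold in the worst case over any finite family of MDPs. Low Bellman rank, which explains why other algorithms succeed here, does not suffice for PSRL. We do not know whether the exponent $3/4$ can be improved.

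## 1 Introduction

We study an agent that learns to control an unknown Markov decision process (MDP) whose states are rich observations, such as images. The agent may never see a state twice, and it cannot hope to learn how the observations are distributed. Two kinds of structure make the problem tractable. The dynamics may have low rank, for instance because the observations are generated by a few latent states. The *solution* may also be simple, in that the optimal policy and value function have a short description although the model does not.

Krishnamurthy, Agarwal and Langford [7] introduced this setting. Jiang et al. [8] showed that the two conditions suffice for polynomial sample complexity, through the notion of Bellman rank. Their algorithm is optimistic, and so are its descendants [9, 10], one of which attains regret of order $\sqrt K$ [9]. Methods based on the decision-estimation coefficient attain $K^{5/6}$ [11] and, without optimism, $K^{7/9}$ [12]. All of these methods design exploratory policies and run them for batches of episodes in order to estimate average Bellman errors.

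Posterior sampling [2, 3] draws one MDP from the posterior, solves it, and follows the solution for a single episode. Osband, Russo and Van Roy [1] proved that its Bayesian regret over $T=K\tau$ steps is $\tilde O(\tau S\sqrt{AT})$ for any prior on MDPs with $S$ states. They argued that its real promise lies in complex environments, where prior knowledge is essential and exploration schemes are hard to design.

Later work sharpened the tabular bound [5], most recently to the minimax leading order for arbitrary priors on time-inhomogeneous tabular and linear mixture MDPs [6]. The bound of [4] for general classes depends on the covering numbers and eluder dimensions of the rewards and transitions. Each of these results charges PSRL for the model.

The posterior sampling methods known to work with general value functions or rich observations modify the algorithm by tilting it toward high values. They also assume either a small model class [14] or Bellman completeness [13, 15], meaning that the value class is closed under Bellman backups.

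We prove that the original algorithm needs only low rank and a simple solution. To our knowledge this is the first polynomial guarantee for PSRL under these assumptions.

Confidence sets for the model are of no use here, so we argue differently. A Bayesian agent cannot predict the temporal differences of solutions that it still finds plausible. We show that large regret would yield a predictor with a short description, and hence a contradiction. The accounting of information follows Russo and Van Roy [16]. The predictor is built by a perceptron-style potential argument, of the kind used for regularity lemmas [17] and multicalibration [18]. We pay for its description as in sample compression [19].

## 2 Problem formulation

The state space $\mathcal S$ is any standard Borel space, there are $A$ actions, and episodes last $\tau$ steps. An MDP $M$ consists of an initial distribution $\rho^M$ and, for each step $h$, a kernel $P^M_h(\cdot\mid s,a)$ for the reward and next state $(r,s')\in[0,1]\times\mathcal S$. A policy $\mu$ takes action $\mu_h(s)$ in state $s$ at step $h$. We write $V^M_{\mu,h}$ for its value function and $V^M_{*,h}$ for the optimal value function.

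The true MDP $M^*$ is drawn from the prior. An agent that follows $\mu_k$ in episode $k$ incurs
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=\int\big(V^{M^*}_{*,1}-V^{M^*}_{\mu_k,1}\big)\,d\rho^{M^*}.$$

A *solution* is a pair $g=(\mu^g,v^g)$ consisting of a policy and functions $v^g_h:\mathcal S\to[0,\tau-h+1]$, with $v^g_{\tau+1}=0$. A *planner* is a measurable map $M\mapsto g^M$ into a finite set $G$ of solutions. It is *$\varepsilon$-accurate* if, for almost every $M$, its output $g=g^M$ satisfies
$$\max_h\|v^g_h-V^M_{\mu^g,h}\|_\infty\le\varepsilon,\qquad \|V^M_{*,1}-V^M_{\mu^g,1}\|_\infty\le\varepsilon .$$
Put $g^*=g^{M^*}$, and let $\mathsf H\le\log|G|$ be the Shannon entropy of $g^*$. Logarithms are natural, and we discard solutions of prior probability zero.

If the optimal action-value function lies in a finite class $\mathcal Q$, exact planning with fixed tie-breaking has $\varepsilon=0$ and $\mathsf H\le\log|\mathcal Q|$. This is the usual realizability assumption. Positive $\varepsilon$ accommodates continuous priors. For instance, a planner that returns a policy network and a value network in $b$ bits has $\mathsf H\le b$, however large the model is.

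We say that $M$ has *rank at most $d$* if, for each $h$, the laws of the state at step $h$ under the policies $\mu^g$, $g\in G$, span a vector space of dimension at most $d$. This holds whenever the law of the next state factors as $\sum_{l=1}^d\phi_{h,l}(s,a)\psi_{h,l}(\cdot)$. It therefore covers low-rank MDPs, and block MDPs with $d$ latent states. The factors may depend on $M$ in any way and need not belong to any known class. The rewards need not be linear in them.

## 3 Posterior sampling for reinforcement learning

With an exact planner, the following is the algorithm of [1, 3].

> **Algorithm: PSRL**
>
> For episodes $k=1,2,\dots$:
> 1. Draw $M_k$ from the posterior distribution of $M^*$.
> 2. Compute $g_k=g^{M_k}$.
> 3. Follow $\mu_k=\mu^{g_k}$ for one episode and record the trajectory.

The algorithm never uses $d$, $\mathsf H$ or the functions $v^g$. They enter only the analysis.

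### 3.1 Main results

**Theorem 1.** *Let the prior be any distribution on MDPs of rank at most $d$, and let the planner be $\varepsilon$-accurate. For every $K\ge1$, with $L=1+\log(2dK)$,*
$$\mathbb E[\mathrm{Regret}(K)]\le 12\,\tau^2d\,\big(A(1+\mathsf H)L\big)^{1/4}K^{3/4}+4\tau d\,\varepsilon K .$$

With exact planning, the average regret falls below $\eta$ after $\tilde O(\tau^8d^4A(1+\mathsf H)/\eta^4)$ episodes. The dependence of this learning time on $A\mathsf H$ is optimal up to logarithms. To see this, take $\tau=1$ and $n$ equally likely states, each with one rewarding action chosen independently and uniformly. Then $\mathsf H=n\log A$, and every algorithm needs order $nA$ episodes.

The passage from Bayesian to frequentist regret in [1] divides by the prior probability of the true MDP. That would bring back the size of the model class. In the appendix we avoid this loss by choosing the prior.

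**Corollary 1.** *Let $\mathcal M$ be any finite family of MDPs of rank at most $d$, on which the planner is $\varepsilon$-accurate. For every $K$ there is a prior on $\mathcal M$ with which PSRL satisfies*
$$\max_{M\in\mathcal M}\mathbb E[\mathrm{Regret}(K)\mid M^*=M]\le 24\,\tau^2d\,\big(A(1+\log|G|)L\big)^{1/4}K^{3/4}+8\tau d\,\varepsilon K .$$

The *Bellman rank* of [8] is the largest rank, over $h$, of the matrix whose $(g',g)$ entry is
$$\mathbb E\big[v^g_h(s_h)-r_h-v^g_{h+1}(s_{h+1})\big],$$
where the first $h-1$ actions follow $\mu^{g'}$ and action $h$ follows $\mu^g$. It is at most $d$, and the algorithm of [8] needs no further property of the dynamics. Theorem 1 cannot be obtained by that route.

**Proposition 1.** *For every $\tau\ge3$ there is a prior with $A=2$, $\mathsf H\le\tau$ and Bellman rank one, under which exact PSRL has $\mathbb E[\mathrm{Regret}(K)]\ge K/3$ for all $K\le2^{\tau-3}$.*

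## 4 True versus sampled solution

Let $\mathcal F_k$ be generated by all observations and samples before episode $k$, and let $\mathcal F_k^*$ be generated by $\mathcal F_k$ and $M^*$. The first describes the agent's knowledge, and the second that of an observer who also knows the true MDP. Define
$$p_k(g)=\mathbb P(g^*=g\mid\mathcal F_k),\qquad q_k(g)=\max_{j\le k}p_j(g),\qquad I_k=\mathbb E\big[\mathrm{KL}(p_{k+1}\|p_k)\mid\mathcal F_k\big].$$

**Lemma 1 (Posterior sampling).** *We have*
$$\mathbb P(g_k=g\mid\mathcal F_k^*)=p_k(g),\qquad \sum_{k=1}^K\mathbb E I_k\le\mathsf H,\qquad \mathbb E\sum_{g}q_K(g)\le1+\mathsf H .$$

*Proof.* Given $\mathcal F_k$, the MDPs $M_k$ and $M^*$ are independent with the same law. This gives the first claim.

For the second, $\mathbb E I_k=\mathbb E[\log p_{k+1}(g^*)-\log p_k(g^*)]$. The sum telescopes to at most $-\mathbb E\log p_1(g^*)=\mathsf H$.

For the third, $p_k(g)$ is a martingale in $[0,1]$, so Doob's inequality gives $\mathbb P(q_K(g)\ge t)\le\min\{1,p_1(g)/t\}$. Integrating over $t\in(0,1]$ yields $\mathbb E q_K(g)\le p_1(g)(1-\log p_1(g))$. Now sum over $g$. ∎

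For a transition $z=(s,a,r,s')$ at step $h$, the normalized temporal difference of a solution $g$ is
$$\delta_{h,z}(g)=\frac{v^g_h(s)-r-v^g_{h+1}(s')}{\tau}\in[-1,1].$$
Let $z_{k,h}=(s_{k,h},a_{k,h},r_{k,h},s_{k,h+1})$ be the observed transition. Let $\mathcal F_{k,h}$ be generated by $\mathcal F_k$, $M_k$ and the trajectory of episode $k$ up to and including $a_{k,h}$.

Suppose a solution prescribes the action just taken. If it is the true solution, its temporal difference has mean nearly zero. So an agent that can predict this temporal difference must be gaining information about $g^*$.

**Lemma 2 (Unpredictability).** *Set*
$$\beta(g)=\mathbf 1\{\mu^g_h(s_{k,h})=a_{k,h}\}\,\Big(\big|\mathbb E[\delta_{h,z_{k,h}}(g)\mid\mathcal F_{k,h}]\big|-2\varepsilon/\tau\Big)_+ .$$
*Then $\mathbb E\big[\sum_gp_k(g)\beta(g)^2\mid\mathcal F_k\big]\le8I_k$.*

*Proof.* Write $\mathbb E'$ for expectation given $\mathcal F_{k,h}$, and put $\delta=\delta_{h,z_{k,h}}$ and $p'=\mathbb E'p_{k+1}$. Consider a solution $g$ that prescribes $a_{k,h}$.

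On the event $g^*=g$, the function $v^g$ is within $\varepsilon$ of $V^{M^*}_{\mu^g}$, which satisfies the Bellman equation for $\mu^g$. On this event, the mean of $\delta(g)$ given $\mathcal F_{k,h}$ and $M^*$ is therefore at most $2\varepsilon/\tau$ in absolute value. Hence
$$\big|\mathbb E'[p_{k+1}(g)\delta(g)]\big|=\big|\mathbb E'[\mathbf 1\{g^*=g\}\delta(g)]\big|\le(2\varepsilon/\tau)\,p'(g).$$
Using $|\delta|\le1$ and then Cauchy–Schwarz,
$$p'(g)\beta(g)\le\mathbb E'|p_{k+1}(g)-p'(g)|\le2\sqrt{p'(g)}\,\Big(\mathbb E'\big(\sqrt{p_{k+1}(g)}-\sqrt{p'(g)}\big)^2\Big)^{1/2}.$$
This also holds when $g$ prescribes another action, since then $\beta(g)=0$. Because $\beta\le1$ and $p_k\le2p'+2(\sqrt{p'}-\sqrt{p_k})^2$, we obtain
$$\sum_gp_k\beta^2\le8\,\mathbb E'\sum_g\big(\sqrt{p_{k+1}}-\sqrt{p'}\big)^2+2\sum_g\big(\sqrt{p'}-\sqrt{p_k}\big)^2 .$$
The two sums on the right are at most $\mathrm{KL}(p_{k+1}\|p')$ and $\mathrm{KL}(p'\|p_k)$. By the chain rule, the expectations of these divergences given $\mathcal F_k$ add up to $I_k$. ∎

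## 5 Analysis

### 5.1 Rewriting regret in terms of temporal differences

We begin with a form of the decomposition in [1]. Along every trajectory,
$$v_1^{g_k}(s_{k,1})-\sum_hr_{k,h}=\tau\sum_h\delta_{h,z_{k,h}}(g_k).$$
Accuracy of the planner gives $V^{M^*}_{*,1}\le v_1^{g^*}+2\varepsilon$. Given $\mathcal F_k^*$, the initial state is independent of $g_k$. By Lemma 1 and Pinsker's inequality,
$$\mathbb E\big[v_1^{g^*}(s_{k,1})-v_1^{g_k}(s_{k,1})\big]=\mathbb E\sum_g\big(p_{k+1}(g)-p_k(g)\big)v_1^g(s_{k,1})\le\tau\sqrt{2\,\mathbb EI_k}.$$
Combining these facts and summing over episodes,
$$\mathbb E[\mathrm{Regret}(K)]\le2\varepsilon K+\tau\sqrt{2K\mathsf H}+\tau\sum_{h=1}^\tau\mathbb E\sum_{k=1}^K\delta_{h,z_{k,h}}(g_k).\tag{1}$$

From now on we fix $h$ and abbreviate $\delta_z=\delta_{h,z}$ and $z_k=z_{k,h}$.

Lemma 2 controls the temporal difference of a typical solution. Inequality (1) involves the one solution $g_k$ that steered the agent to the current state, and its posterior mass may be exponentially small. We use the rank to connect the two.

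### 5.2 Introducing projections

Consider the laws of the state at step $h$ in $M^*$ under the policies $\mu^g$. Among them choose a basis $\nu_1,\nu_2,\dots$ of their span with maximal absolute determinant, which is a barycentric spanner [20]. By Cramer's rule, the law under $\mu^g$ is
$$\sum_{l=1}^dx_l(g)\,\nu_l\qquad\text{with }|x_l(g)|\le1 .$$
If the span has dimension below $d$, we pad with $x_l=0$ and $\nu_l=0$. These objects depend only on $M^*$.

Define measures on transitions by
$$m_l(ds,a,dr,ds')=\nu_l(ds)\,P_h^{M^*}(dr,ds'\mid s,a),\qquad m=\sum_lm_l,$$
where each action is counted once.

In episode $k$, a transition $z=(s,a,r,s')$ determines a set of solutions and an inner product for functions on that set:
$$G_z=\{g:\mu_h^g(s)=a,\ p_k(g)>0\},\qquad \langle u,w\rangle_z=\sum_{g\in G_z}p_k(g)u(g)w(g).$$
Both depend on $z$ only through $(s,a)$, and we suppress their dependence on $k$. Almost surely $g_k\in G_{z_k}$. For each $s$, the quantities $\|1\|_z^2$ sum to one over actions, so
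$$\int dm\le dA,\qquad\int\|1\|_z^2\,dm\le d,\qquad\int\|1\|_z\,dm\le d\sqrt A.\tag{2}$$

Given $\mathcal F_k^*$, the solution $g_k$ has law $p_k$, the state then has law $\sum_lx_l(g_k)\nu_l$, and the action is the one prescribed by $g_k$. Consequently, for every function $\Phi$ that is determined by $\mathcal F_k^*$ and bounded given $\mathcal F_k^*$,
$$\mathbb E[\Phi(g_k,z_k)\mid\mathcal F_k^*]=\sum_{l=1}^d\int\big\langle x_l,\Phi(\cdot,z)\big\rangle_z\,m_l(dz).\tag{3}$$
In particular, if $\Phi\ge0$,
$$\mathbb E[\Phi(g_k,z_k)\mid\mathcal F_k^*]\le\int\big\langle1,\Phi(\cdot,z)\big\rangle_z\,m(dz).\tag{4}$$

Let $y=(y_1,\dots,y_d)$ be any $d$ real functions on $G$. Let $\Pi_{y,z}$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle_z$, onto the span of their restrictions to $G_z$. We split the temporal difference as
$$\delta_{z_k}(g_k)=X_k(y)+\omega_{y,z_k}(g_k),\qquad X_k(y)=(\Pi_{y,z_k}\delta_{z_k})(g_k),\qquad\omega_{y,z}=\delta_z-\Pi_{y,z}\delta_z.\tag{5}$$
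The projection and the residual $\omega_{y,z}$ are extended by zero outside $G_z$.

**Lemma 3 (Projected temporal differences).**

*(a) If $y$ is $\mathcal F_k^*$-measurable, then both $X_k(y)^2$ and $\omega_{y,z_k}(g_k)^2$ have expectation at most $d$ given $\mathcal F_k^*$.*

*(b) If $y$ is $\mathcal F_k$-measurable, then*
$$\mathbb E[X_k(y)\mid\mathcal F_k]\le b_k:=d\sqrt{8AI_k}+2d\varepsilon/\tau .$$

*Proof.* Both $\Pi_{y,z}\delta_z$ and $\omega_{y,z}$ have norm at most $\|\delta_z\|_z\le\|1\|_z$. Part (a) follows from (4) and (2).

For (b), let $(e_i)$ be an orthonormal basis of the range of $\Pi_{y,z}$. Define
$$\kappa_z(g,g')=\sum_ie_i(g)e_i(g'),\qquad \ell_z(g)=\kappa_z(g,g).$$
Then
$$X_k(y)=\langle\kappa_{z_k}(g_k,\cdot),\delta_{z_k}\rangle_{z_k},\qquad \|\kappa_z(g,\cdot)\|_z^2=\ell_z(g),\qquad \langle1,\ell_z\rangle_z\le d .$$
The kernel $\kappa_{z_k}(g_k,\cdot)$ and the inner product are $\mathcal F_{k,h}$-measurable. With $\beta$ as in Lemma 2, Cauchy–Schwarz gives
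$$\mathbb E[X_k(y)\mid\mathcal F_{k,h}]\le\sqrt{\ell_{z_k}(g_k)}\,\Big(\|\beta\|_{z_k}+\frac{2\varepsilon}{\tau}\|1\|_{z_k}\Big).$$
By (4) and (2),
$$\mathbb E[\ell_{z_k}(g_k)\mid\mathcal F_k]\le d^2A,\qquad \mathbb E\big[\ell_{z_k}(g_k)\|1\|_{z_k}^2\mid\mathcal F_k\big]\le d^2 .$$
Lemma 2 gives $\mathbb E[\|\beta\|_{z_k}^2\mid\mathcal F_k]\le8I_k$. A second application of Cauchy–Schwarz proves (b). ∎

If we could take $y=x$, the residual in (5) would have mean zero by (3). But part (b) requires $y$ to be known to the agent, whereas $x$ consists of $d|G|$ unknown numbers that may never be learned. We therefore construct a substitute that depends on $M^*$ only through a short list of instructions. It need not be close to $x$.

### 5.3 Compressing the features

Fix $\gamma\in(0,1]$. An *instruction list* is a sequence $\sigma\in\{0,\pm1,\dots,\pm d\}^K$, and $|\sigma|$ denotes its number of nonzero entries.

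A list defines $d$-tuples of functions $y^\sigma_1,y^\sigma_2,\dots$, starting from $y_1^\sigma=0$. After episode $k$, let $\omega=\omega_{y_k^\sigma,z_k}$. If $\sigma_k=0$ or $\omega=0$, nothing changes. If $\sigma_k=\pm l$ and $\omega\ne0$, coordinate $l$ alone changes, to
$$y^\sigma_{k+1,l}(g)=\operatorname{clip}_{[-1,1]}\Big(y^\sigma_{k,l}(g)\pm\gamma\,\frac{p_k(g)}{q_k(g)}\,\frac{\omega(g)}{\|\omega\|_{z_k}}\Big).\tag{6}$$
For each fixed $\sigma$, the tuple $y_k^\sigma$ is $\mathcal F_k$-measurable.

The observer who knows $M^*$ writes a particular list $\sigma^*$, one entry at a time. Abbreviate $y_k=y_k^{\sigma^*}$ and $\omega_k=\omega_{y_k,z_k}$. If
$$\pm\langle x_l,\omega_k\rangle_{z_k}>\gamma\|\omega_k\|_{z_k}\tag{7}$$
for some $l$ and some sign, then $\sigma_k^*=\pm l$ for the least such $l$. Otherwise $\sigma_k^*=0$.

The tuple $y_k$ is $\mathcal F_k^*$-measurable. The entry $\sigma_k^*$ is determined by $\mathcal F_k^*$ and $z_k$, with no further reference to $g_k$.

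**Lemma 4 (Compression).** *Let $n=4d(1+\mathsf H)/\gamma^2$. Then $\mathbb E|\sigma^*|\le n$, and*
$$\mathbb E\sum_{k=1}^K\omega_k(g_k)\le\gamma d\sqrt A\,K+\sqrt{ndK}.$$

*Proof.* Consider the potential
$$\Psi_k(y)=\sum_{l=1}^d\sum_gq_k(g)\big(x_l(g)-y_l(g)\big)^2 .$$
Suppose $\sigma_k^*=\pm l$. Clipping cannot increase the potential, because $|x_l|\le1$. Therefore
$$\Psi_k(y_{k+1})-\Psi_k(y_k)\le\mp2\gamma\,\frac{\langle x_l-y_{k,l},\omega_k\rangle_{z_k}}{\|\omega_k\|_{z_k}}+\gamma^2\sum_g\frac{p_k(g)^2}{q_k(g)}\frac{\omega_k(g)^2}{\|\omega_k\|_{z_k}^2}.$$
The residual $\omega_k$ is orthogonal to $y_{k,l}$, so (7) makes the first term at most $-2\gamma^2$. The second is at most $\gamma^2$, since $p_k\le q_k$. Every nonzero instruction thus lowers the potential by at least $\gamma^2$.

The potential is nonnegative and starts at no more than $d$. Replacing the weights $q_k$ by $q_{k+1}$ raises it by at most $4d\sum_g(q_{k+1}(g)-q_k(g))$. Hence $\gamma^2|\sigma^*|\le4d\sum_gq_K(g)$, and Lemma 1 gives $\mathbb E|\sigma^*|\le n$.

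Next, let $Z_k$ be the set of transitions $z$ for which $|\langle x_l,\omega_{y_k,z}\rangle_z|\le\gamma\|\omega_{y_k,z}\|_z$ for all $l$. This set is determined by $\mathcal F_k^*$, and $\sigma_k^*=0$ exactly when $z_k\in Z_k$. By (3) and (2),
$$\mathbb E\big[\mathbf 1\{\sigma_k^*=0\}\,\omega_k(g_k)\mid\mathcal F_k^*\big]=\sum_l\int_{Z_k}\langle x_l,\omega_{y_k,z}\rangle_z\,dm_l\le\gamma\int\|1\|_z\,dm\le\gamma d\sqrt A .$$
For the remaining episodes, Cauchy–Schwarz and Lemma 3(a) give
$$\mathbb E\sum_k\mathbf 1\{\sigma_k^*\ne0\}\,\omega_k(g_k)\le\Big(\mathbb E|\sigma^*|\cdot\mathbb E\sum_k\omega_k(g_k)^2\Big)^{1/2}\le\sqrt{ndK}.\qquad∎$$

### 5.4 Paying for the instructions

Lemma 3(b) applies to every fixed list. The list $\sigma^*$ is random, but it is sparse, so we can afford a weighted union bound.

**Lemma 5.** *We have*
$$\mathbb E\sum_{k=1}^KX_k(y_k)\le d\sqrt{8AK\mathsf H}+2d\varepsilon K/\tau+2\sqrt{ndKL}.$$

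*Proof.* For all real $t$ we have $e^{t-t^2/2}\le1+t+t^2/2$. Indeed, the left side is at most $1+t$ for $t\ge0$, and at most $e^t\le1+t+t^2/2$ for $t<0$.

Fix $\lambda>0$ and a list $\sigma$, and write $X_k^\sigma=X_k(y_k^\sigma)$. The two parts of Lemma 3 give
$$\mathbb E\Big[\exp\big(\lambda X_k^\sigma-\tfrac{\lambda^2}2(X_k^\sigma)^2\big)\Bigm|\mathcal F_k\Big]\le1+\lambda b_k+\tfrac{\lambda^2}2d\le\exp\big(\lambda b_k+\tfrac{\lambda^2}2d\big).$$
Since $b_k$ is $\mathcal F_k$-measurable, the variable
$$W^\sigma=\exp\sum_{k=1}^K\Big(\lambda(X_k^\sigma-b_k)-\tfrac{\lambda^2}2\big((X_k^\sigma)^2+d\big)\Big)$$
has mean at most one. Also $\sum_\sigma(2dK)^{-|\sigma|}=(1+1/K)^K\le e$. Bounding one term by the sum over all lists,
$$\mathbb E\big[(2dK)^{-|\sigma^*|}W^{\sigma^*}\big]\le e .$$

Now apply Jensen's inequality to the logarithm. Lemma 3(a) applies to the $\mathcal F_k^*$-measurable tuple $y_k$, so $\mathbb E X_k(y_k)^2\le d$. Since $n\ge1$, we obtain
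$$\lambda\,\mathbb E\sum_k\big(X_k(y_k)-b_k\big)\le\lambda^2dK+1+n\log(2dK)\le\lambda^2dK+nL .$$
Take $\lambda=\sqrt{nL/(dK)}$. Finally, Lemma 1 and Cauchy–Schwarz give $\mathbb E\sum_kb_k\le d\sqrt{8AK\mathsf H}+2d\varepsilon K/\tau$. ∎

*Proof of Theorem 1.* Let $u=(A(1+\mathsf H)L/K)^{1/4}$. If $u>1$, the claim follows from $\mathrm{Regret}(K)\le\tau K$.

Otherwise choose $\gamma=u/\sqrt A$. Then $\sqrt{ndKL}=2duK$ and $\sqrt{AK\mathsf H}\le u^2K\le uK$. By (5) and Lemmas 4 and 5,
$$\mathbb E\sum_k\delta_{z_k}(g_k)\le\big(1+2+\sqrt8+4\big)duK+\frac{2d\varepsilon K}\tau\le10\,duK+\frac{2d\varepsilon K}\tau .$$
This holds for each of the $\tau$ steps. Substituting into (1),
$$\mathbb E[\mathrm{Regret}(K)]\le2\varepsilon K+\sqrt2\,\tau uK+10\,\tau^2duK+2\tau d\varepsilon K\le12\,\tau^2duK+4\tau d\varepsilon K.\qquad∎$$

## 6 Examples and extensions

We first show that Bellman rank does not account for the success of PSRL. The construction uses an informative action that is never part of an optimal trajectory, a known weakness of Thompson sampling [21].

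*Proof of Proposition 1.* Let $N=2^{\tau-2}$ and draw $\theta$ uniformly from $\{1,\dots,N\}$. The first $\tau-2$ actions select a leaf $j$ of a known binary tree and pay nothing. At leaf $j$ there are two choices.

- Action $0$ pays $1$ if $j=\theta$ and $1/3$ otherwise. It leads to a final state with no reward.
- Action $1$ pays nothing and leads to the final state $c_\theta$.

Each final state $c_i$ pays $2/3$ if $i=\theta$ and nothing otherwise.

The exact solution for parameter $g$ walks to leaf $g$ and takes action $0$ there, with value $1$. At every other leaf it takes action $1$, with value $2/3$. Thus $\mathsf H=\log N\le\tau$.

The Bellman error matrix vanishes inside the tree, where all the MDPs agree. It also vanishes at the last step, where all these policies reach the rewardless state. At the leaves, the column $g=\theta$ is zero. For $g\ne\theta$, the entry is $1-1/3$ when $g'=g$, and $2/3-v^g_\tau(c_\theta)=2/3$ when $g'\ne g$. The matrix is therefore $\frac23\mathbf 1\{g\ne\theta\}$, which has rank one.

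PSRL only ever takes action $0$ at a leaf, so it tries leaves uniformly without replacement until it finds $\theta$. For $k\le N/2$ this gives $\mathbb E\Delta_k=\frac23(1-k/N)\ge\frac13$. ∎

The on-policy variant of Bellman rank [10] does not explain Theorem 1 either. Take $\tau=1$, a state uniform on $\{0,1\}^N$, and reward $\mathbf 1\{a=s_\theta\}$. For $g,g'\ne\theta$, the action-value function $\mathbf 1\{a=s_g\}$ has average error $\frac12\mathbf 1\{g=g'\}$ under the policy of $g'$. The on-policy rank is at least $N-1$, although $d=1$ and $\mathsf H\le\log N$.

Optimism applied separately to each state and action, as in the algorithms that [1] compares against, can be exponentially slow under our assumptions. The following example is essentially that of [22]. Take $\tau=1$ and a state uniform on $\{1,\dots,N\}$, with $N\ge8$. Action $0$ pays $1/2$ and action $1$ pays $\mathbf 1\{s=\theta\}$.

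Suppose an agent keeps a confidence set $C_k$ that contains the true $\theta$ with probability at least $3/4$, for every $\theta$. Suppose it takes the action with the largest plausible reward, so that it plays action $1$ whenever $s\in C_k$. Its runs under parameters $\theta$ and $j$ can be coupled until one of these two states appears. Hence, for $k\le N/8$,
$$\mathbb P_\theta(j\in C_k)\ge3/4-2k/N\ge1/2 .$$
Each of these episodes has expected regret at least $(1-1/N)/4\ge1/5$. Again $d=1$ and $\mathsf H\le\log N$.

### 6.1 Learning without the Markov property

Theorem 1 extends to the reactive partially observed problems of [7]. Suppose $s_h$ is an observation emitted by one of $d$ hidden states. Assume that $g^M=(\mu,v)$ has two properties:

- $\mu$ is optimal among all history-dependent policies.
- After any history ending with $s_h=s$, following $\mu$ has expected return $v_h(s)$.

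Then Theorem 1 holds with $\varepsilon=0$. The second property supplies the Bellman equation used in Lemma 2, and the two together give (1).

For Section 5.2, let $x_l(g)$ be the probability of hidden state $l$ at step $h$ under $\mu^g$. Let $m_l$ be the law of $(s,a,r,s')$ started from that hidden state, with each action counted once. Then (2) and (3) hold, and the rest of the proof uses nothing else about the dynamics.

### 6.2 Learning with approximate samples

Exact sampling will often be infeasible, and [1] suggests Markov chain Monte Carlo. Suppose that, given $\mathcal F_k$, the solution $g_k$ is drawn independently of $M^*$ from a law $\tilde p_k$ within total variation distance $\alpha$ of $p_k$. Then Theorem 1 holds with the additional term $2\tau\alpha K$.

To prove this, put $\hat p_k=\min(p_k,\tilde p_k)$. Mark episode $k$ with probability $\hat p_k(g_k)/\tilde p_k(g_k)$, and treat the mark $\chi_k\in\{0,1\}$ as part of the sample. Use $\hat p_k$ in place of $p_k$ in $G_z$, in the inner product and in (6). Multiply every function evaluated at $g_k$ in Sections 5.2–5.4 by $\chi_k$.

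Identity (3) remains exact, and the other steps use only $\hat p_k\le p_k\le q_k$. This bounds the temporal differences of the marked episodes as before. An episode is unmarked with probability at most $\alpha$, and its telescoped sum in Section 5.1 is at most $\tau$. The term for the initial state changes by at most $\tau\alpha$ per episode.

## 7 Conclusion

When the dynamics have low rank, PSRL pays for its uncertainty about the solution and not for its uncertainty about the model. This holds for every prior, and it survives approximate planning, approximate sampling and a standard form of partial observability. The algorithm of [1] is therefore sample efficient in a setting that previously called for purpose-built exploration.

Our result is statistical and says nothing about the cost of sampling or planning. It also leaves a gap in the rate: a specialized optimistic algorithm attains $\sqrt K$ regret under these assumptions [9], and we prove only $K^{3/4}$ for PSRL. Whether PSRL attains $\sqrt K$ remains open.

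## A From Bayesian to worst-case regret

*Proof of Corollary 1.* Let $\mathcal P$ be the compact convex set of priors on $\mathcal M$ that give every MDP mass at least $1/(2|\mathcal M|)$. For $\varphi\in\mathcal P$, let $R(\varphi,M)\in[0,\tau K]$ be the expected regret of PSRL with prior $\varphi$ when the true MDP is $M$.

The function $R(\cdot,M)$ is continuous on $\mathcal P$. Indeed, if two priors agree within a factor $c$, then their posteriors agree within a factor $c^2$ after every history. The laws of the whole interaction under $M$ then agree within a factor $c^{2K}$.

It follows that the correspondence
$$\varphi\mapsto\operatorname*{arg\,max}_{\psi\in\mathcal P}\sum_M\psi(M)R(\varphi,M)$$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\varphi$.

Given $M_0\in\mathcal M$, let $\psi\in\mathcal P$ be the even mixture of the uniform prior and the point mass at $M_0$. Regret is nonnegative, so
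$$\tfrac12R(\varphi,M_0)\le\sum_M\psi(M)R(\varphi,M)\le\sum_M\varphi(M)R(\varphi,M).$$
The right side is the Bayesian regret of PSRL under its own prior. Theorem 1 bounds it, with $\mathsf H\le\log|G|$. ∎
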